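# Towards Optimal Neural Forecasters: Sample Splitting without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameters of neural networks for time series are usually chosen by training on one stretch of the series and validating on the next. Guarantees for the prediction risk of this choice typically assume independence or mixing. We show that mixing is not what makes it work. When the best risk stays positive, we characterize the stationary ergodic series for which sample splitting is asymptotically optimal for all learners. The condition is that the remote past cannot confine the input to a null set. When the best risk tends to zero, a continuity condition on one conditional density gives optimality with the same validation size as for independent data, however slowly the ergodic theorem converges. We also find the exact boundary in two families. For a bounded hidden signal in log-concave noise, arbitrary dependence is harmless if and only if the log-density of the noise is Lipschitz. For Gaussian linear processes with nonincreasing autocovariance $r$, dependence is harmless if and only if $r(t)\log t\to0$.

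## 1 Introduction

Neural networks are now a standard tool for forecasting. Their architecture, learning rate and input length are chosen by comparing trained candidates on a held-out stretch of the series. Gong and Zhang (2023) proved, for independent data and a fixed finite set of hyperparameters, that such a choice is asymptotically optimal: the ratio of the selected risk to the best risk tends to one. They observed the same convergence for recurrent networks fitted to autoregressions, and left dependent data as an open problem. We first review what is known.

For independent data, the oracle inequalities of Wegkamp (2003) and van der Vaart et al. (2006) give optimality for arbitrary bounded learners whenever
$$\log(2|\Lambda|)=o(n\xi_n).\tag{1}$$
Here $\Lambda$ is the set of hyperparameters, $n$ is the validation size, and $\xi_n$ is the best risk.

For dependent data, the usual approach assumes mixing and cuts the series into nearly independent blocks (Yu, 1994). Mixing conditions underlie results on bandwidth choice (Härdle and Vieu, 1992), model selection (Meir, 2000), validation (Garnier et al., 2023; Li, 2026) and deep networks (Kurisu et al., 2025). Ziemann and Tu (2022) and Ziemann et al. (2024) move the mixing time into lower-order terms, under moment comparison conditions on the function class. Mixing assumptions exclude long-memory Gaussian series (Rosenblatt, 1961), and slow mixing weakens the bounds.

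Less is known without mixing. Martingale arguments control the loss accumulated along the observed path (Benkeser et al., 2018), which is different from the risk on later data. A fixed Vapnik–Chervonenkis class obeys a uniform law of large numbers under every ergodic process (Adams and Nobel, 2010). However, the ergodic theorem has no rate (Krengel, 1978), so a condition like (1) would seem out of reach.

In this paper we prove the following results for arbitrary training algorithms.

1. If $\xi_n$ stays positive, we give a necessary and sufficient condition on the series for optimality (Theorem 1). It holds whenever the series has conditional densities. It can fail under geometric strong mixing.
2. If $\xi_n$ may vanish, condition (1) is still sufficient for every ergodic series with a regular conditional density and martingale errors (Theorem 2). No rate of decorrelation is needed.
3. On unbounded input spaces, light tails can let dependence matter again. We determine exactly when this happens for hidden signals in log-concave noise (Theorem 3) and for Gaussian series with monotone autocovariance (Theorem 4). Fractionally integrated series are harmless, even with growing input lengths.

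These results depend on the ratio form of the criterion. Long-range dependence makes the validation sample weight the input space slightly wrongly. This multiplies every risk by a factor near one, however small the risk is and however many candidates there are.

Several ingredients are classical. Splitting an average into a martingale and an average of conditional densities is a known device in kernel estimation (Györfi, 1981; Wu and Mielniczuk, 2002; Laïb and Louani, 2010). Hall et al. (1995) found that optimal bandwidths can be insensitive to long memory. Block et al. (2024) use bounded conditional densities in place of independence for well-specified least squares. The condition $r(t)\log t\to0$ comes from extreme value theory (Berman, 1964; Mittal and Ylvisaker, 1975), and our use of hypercontractivity follows Kahn et al. (1988).

Section 2 sets up the problem. Section 3 gives the general results and an error decomposition. Section 4 treats the two families, and Section 5 concludes. Examples and proofs are in the Appendices.

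## 2 Preliminaries

Let $Z_t=(X_t,Y_t)\in\mathbb R^p\times\mathbb R$, $t\in\mathbb Z$, be stationary and ergodic, with $E|Y_0|<\infty$. In forecasting, $Y_t=y_t$ and $X_t=(y_{t-1},\dots,y_{t-p})^\top$, where $p$ is the largest input length considered.

Formally, $Z_t=Z_0\circ T^t$ for an invertible ergodic measure-preserving map $T$, and $Z_t$ is adapted to a filtration $\mathcal F_t=T^{-t}\mathcal F_0$. This may be the natural filtration, or it may also contain latent variables. Write $\pi$ for the law of $X_0$ and $m(x)=E(Y_0\mid X_0=x)$.

The training, validation and test sets have indices $-n_1<t\le0$, $1\le t\le n$ and $n<t\le n+n_0$, respectively. No gaps are needed. The finite set $\Lambda$ may depend on $n$. For each $\lambda\in\Lambda$, the trained predictor $f_\lambda(x)$ is any jointly measurable function of the training set and $x$. Independent random seeds are handled by conditioning on them. We do not assume that the network parameters converge.

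We allow a weight function $v:\mathbb R^p\to[0,1]$ and put $\mathcal X=\{v>0\}$. Ordinary validation has $v\equiv1$. The selected hyperparameter is
$$\hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda}L_n(\lambda),\qquad L_n(\lambda)=\frac1n\sum_{t=1}^n v(X_t)\{f_\lambda(X_t)-Y_t\}^2 .$$

Write $\mu h=\int h\,d\mu$ and $h_\lambda=v(f_\lambda-m)^2$. The risk given the training set, the best risk, and the test loss are
$$R(\lambda)=\pi h_\lambda,\qquad \xi_n=\min_\lambda R(\lambda),\qquad L_0(\lambda)=\frac1{n_0}\sum_{t=n+1}^{n+n_0}h_\lambda(X_t).$$
Limits are taken as $n_*=\min(n,n_0)\to\infty$, with $n_1$ arbitrary. Sample splitting is *asymptotically optimal* if
$$\frac{R(\hat\lambda)}{\xi_n}=1+o_p(1)\qquad\text{and}\qquad\frac{L_0(\hat\lambda)}{\min_\lambda L_0(\lambda)}=1+o_p(1).\tag{2}$$

For $\ell\ge1$, let $P_{t,\ell}=P_{0,\ell}\circ T^t$ be the conditional law of $X_t$ given $\mathcal F_{t-\ell}$. The Lebesgue decomposition of $P_{0,\ell}$ consists of a part with density $k_\ell$ with respect to $\pi$, and a part carried by a random $\pi$-null set $N_\ell$. By Doob's martingale construction of densities, both $k_\ell$ and $N_\ell$ can be chosen $\mathcal F_{-\ell}\otimes\mathcal B$-measurable, where $\mathcal B$ is the Borel $\sigma$-field.

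## 3 Theoretical Results

The input length $p$ is fixed in Theorems 1 and 2.

### 3.1 Optimality When the Best Risk Stays Positive

**Assumption 1.** There is a constant $B$ such that $h_\lambda(x)\le B^2$ for all $x$ and $\lambda$.

This holds when $m$ is bounded and the network outputs are clipped.

**Assumption 2.** $\inf_{\ell\ge1}s_\ell=0$, where $s_\ell=\Pr(X_0\in N_\ell\cap\mathcal X)$.

The number $s_\ell$ is the probability that the input falls in a null set known $\ell$ steps in advance. Assumption 2 does not require the past to be forgotten. It holds for all discrete inputs, for windows of any series whose one-step conditional law has a Lebesgue density, and for all $\beta$-mixing series (Appendix A.1).

**Theorem 1.**

*(i) Suppose that Assumptions 1 and 2 hold and $\log(2|\Lambda|)=o(n_*)$. Then $R(\hat\lambda)-\xi_n=o_p(1)$. If also $1/\xi_n=O_p(1)$, then (2) holds.*

*(ii) Suppose that Assumption 2 fails for the natural filtration. Then there is $a>0$ with the following property. For every $K>1$ there are training sizes $n_1$ and two learners such that Assumption 1 holds, $\xi_n$ converges in probability to a positive constant, and*
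$$\liminf_{n\to\infty}\Pr\{R(\hat\lambda)\ge K\xi_n\}\ge a .$$
*If $(Z_t)$ is a Markov chain, any training sizes $n_1\ge1$ will do.*

Assumption 2 is therefore exactly what is needed for optimality over all learners and split sizes. A positive limiting risk is the regime covered by Gong and Zhang (2023) when $\Lambda$ and the data distribution are fixed. If $m$ is bounded, the learners in (ii) can be taken to output clipped ReLU networks.

### 3.2 Optimality When the Best Risk Vanishes

If the networks become more accurate with more data, an additive error $o_p(1)$ is no longer enough. We use three further assumptions.

**Assumption 3.** $Y_t=m(X_t)+b_t+e_t$, where $(b_t,e_t)=(b_0,e_0)\circ T^t$ is adapted and $\bar b^2=E\{v(X_0)b_0^2\}<\infty$. For a constant $\sigma\ge B$,
$$E(e^{\theta e_t}\mid\mathcal F_{t-1},X_t)\le e^{\theta^2\sigma^2/2}\qquad\text{for }|\theta|\le1/\sigma .$$

Here $e_t$ is the unpredictable noise and $b_t$ is the predictable part that the input misses. In a nonlinear autoregression of order at most $p$, we have $b_t=0$.

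**Assumption 4.** $\xi_n^{-1}\{p\log(2|\Lambda|)/n_*+\bar b^2\}=o_p(1)$.

For fixed $p$, this requires $\bar b=0$ and is then condition (1) for the validation and test sets. The case $\bar b>0$ is covered by Theorem 1(i). Indeed, the excess risk over the best forecast from the whole past is then $R(\lambda)+\bar b^2$, which stays positive.

**Assumption 5.** For some $\ell$, we have $s_\ell=0$ and the following holds. For every $\epsilon>0$ there are a finite measurable partition $\{C_i\}$ of $\mathcal X$ and integrable random variables $l_i\le u_i$ such that $E(u_i-l_i)\le\epsilon$ and, almost surely, $l_i\le k_\ell(x)\le u_i$ for $\pi$-almost all $x\in C_i$.

This is a continuity condition at a single lag. It holds if $\mathcal X$ lies in a compact set on which the conditional density is positive and continuous, with integrable supremum (Appendix A.2).

**Theorem 2.** *Under Assumptions 1 and 3–5, (2) holds.*

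For fixed $\Lambda$ and $n_0\asymp n$, Theorem 2 allows the best risk to decrease at any rate slower than $1/n$. This is so even when the sample mean of the inputs converges more slowly than any power of $n$.

The first term in Assumption 4 cannot be improved, even for windows of an independent sequence.

**Proposition 1.** *Let $X_t$ be the window of length $p\le n$ of an i.i.d. standard normal sequence. Let $Y_t\equiv0$, $v\equiv1$ and $0<\xi\le1/4$. If $|\Lambda|\ge1+\exp(24n\xi/p)$, there are nonrandom candidates with values in $[0,1]$ such that $\xi_n=\xi$ and $\Pr\{R(\hat\lambda)=2\xi\}\ge0.3$.*

### 3.3 Error Decomposition Interpretation

Define
$$\tilde L(\lambda)=L_n(\lambda)-\frac1n\sum_{t=1}^nv(X_t)\{Y_t-m(X_t)\}^2,\qquad V(\lambda)=\frac1n\sum_{t=1}^nh_\lambda(X_t),\qquad \bar P=\frac1n\sum_{t=1}^nP_{t,\ell}.$$
Then $\hat\lambda$ minimizes $\tilde L$, and
$$\tilde L(\lambda)-R(\lambda)=\{\tilde L(\lambda)-V(\lambda)\}+\{V(\lambda)-\bar Ph_\lambda\}+\{\bar Ph_\lambda-\pi h_\lambda\}.$$

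When $b_t=0$, the first two terms are controlled by martingale inequalities. They carry the cost of searching over $\Lambda$, and long-range dependence does not affect them. The third term carries the long-range dependence. It is controlled by a quantity that does not involve the learners:
$$\Delta_{n,\ell}=\sup\left\{\frac{|\bar Ph-\pi h|}{\pi h+\ell/n}:\ 0\le h\le 1_{\mathcal X}\right\}.$$

**Proposition 2.** *Suppose that Assumptions 1 and 3 hold. Let $\ell\ge1$, $0<\eta\le1/12$, $0<\delta<1$ and*
$$\rho=\frac{(\sigma^2+\ell B^2)\log(4|\Lambda|/\delta)}{n}+\frac{\bar b^2}{\delta}.$$
*With probability at least $1-2\delta-\Pr(\Delta_{n,\ell}>\eta)$,*
$$R(\hat\lambda)\le(1+24\eta)\xi_n+20\rho/\eta.\tag{3}$$
*Moreover, (2) holds if Assumption 4 holds and $\Delta_{n,\ell}$ and $\Delta_{n_0,\ell}$ are $o_p(1)$ for some $\ell=O(p)$. Here $p$ may depend on $n$.*

Slow convergence of $\Delta_{n,\ell}$ thus affects only the factor in front of $\xi_n$. It does not reduce the effective sample size.

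Inequality (3) also applies to training. If $\Lambda$ indexes a finite net of network parameters, then $f_{\hat\lambda}$ is the least squares network over that net. Under Assumption 5 with $\bar b=0$, (3) gives the same balance between approximation error and entropy that underlies the rates for independent data, such as those of Schmidt-Hieber (2020).

## 4 Verification for Specific Time Series

We now take $v\equiv1$, so that errors in the tails of the input distribution count.

### 4.1 Hidden Signals in Noise

Let
$$X_t=S_t+\varepsilon_t,\qquad Y_t=m(X_t)+e_t,$$
where the three real sequences $S$, $\varepsilon$ and $e$ are independent. The $e_t$ are i.i.d. centered normal. The $\varepsilon_t$ are i.i.d. with a positive log-concave density $g$.

**Theorem 3.**

*(i) If $\log g$ is Lipschitz, then for every bounded stationary ergodic $S$, Assumptions 1 and 4 imply (2).*

*(ii) Otherwise, let $\zeta_n\in(0,1]$ be any sequence tending to zero. There are a bounded stationary $\beta$-mixing $S$ and two nonrandom candidates satisfying Assumption 1 such that $\xi_n\ge\zeta_n$ and $n\xi_n\to\infty$, but $R(\hat\lambda)/\xi_n\to\infty$ in probability along a subsequence.*

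Laplace and logistic noise therefore protect sample splitting against all bounded ergodic signals, and Gaussian noise does not. Part (ii) also shows that the positive lower bound on $\xi_n$ in Theorem 1 cannot be replaced by any vanishing one.

### 4.2 Gaussian Series

Let $G_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, with $\psi_0\ne0$ and $\sum_j\psi_j^2=1$. Each $\varepsilon_t$ is standard normal, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Put $r(t)=E(G_0G_t)$ and $X_t=(G_{t-1},\dots,G_{t-p})^\top$.

The response may be nonlinear. For example, the setting includes forecasting a bounded strictly increasing transform of $G_t$ from its own past.

**Theorem 4.**

*(i) If $p$ is fixed and $r(t)\log t\to0$, then Assumptions 1, 3 and 4 imply (2).*

*(ii) The same implication holds for an arbitrary sequence $p=p_n$ if, for some $d\in[0,1/2)$, some $c>0$ and almost all $\omega$,*
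$$\psi_j=O(j^{d-1}),\qquad \psi_{j+1}-\psi_j=O(j^{d-2}),\qquad \Big|\sum_j\psi_je^{ij\omega}\Big|^2\ge c\,|1-e^{i\omega}|^{-2d}.\tag{4}$$

*(iii) Let $p$ be fixed and let Assumption 3 hold with $b_t=0$. Suppose that $r$ is nonincreasing on $t\ge0$ and $r(t)\log t\not\to0$. For every $\kappa\in(0,1)$ there are two nonrandom candidates satisfying Assumption 1 such that $\xi_n\asymp n^{-\kappa}$ and $R(\hat\lambda)/\xi_n$ does not converge to one in probability.*

Condition (4) holds for every causal, invertible ARFIMA process with $0\le d<1/2$. For these processes, the validation size that suffices is the one that Proposition 1 shows to be necessary for white noise.

Parts (i) and (iii) locate the boundary. For example, take $\psi_j\propto(j+2)^{-1/2}\log^{-a}(j+2)$ with $a>1/2$. Then $r$ is nonincreasing and $r(t)\asymp(\log t)^{1-2a}$. Sample splitting is optimal for all learners satisfying the assumptions if and only if $a>1$.

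## 5 Conclusion

Sample splitting does not need a time series to forget its past. When the best risk stays positive, it needs exactly that the remote past cannot confine the input to a null set. When the best risk vanishes, a regular conditional density is enough to recover the validation size required for independent data.

Three limitations remain. We assume bounded weighted prediction errors. For series that are not Markov, the converse in Theorem 1 may use a training set much longer than the validation set. Finally, for vanishing risk our conditions are necessary and sufficient only within the families of Section 4, and a characterization for all ergodic series is open.

## Appendix A. Examples for Verifying the Assumptions

### A.1 Assumption 2

Suppose that $P_{0,\ell}$ has a density $q$ with respect to a fixed $\sigma$-finite measure. Then $\pi$ has density $Eq$, and $P_{0,\ell}$ almost surely gives no mass to $\{Eq=0\}$. Hence $P_{0,\ell}\ll\pi$ and $s_\ell=0$. This covers discrete inputs. With $\ell=p+1$, it also covers windows of a series with one-step conditional densities.

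In general, $s_\ell$ is at most the expected total variation distance between $P_{0,\ell}$ and $\pi$. Thus $\beta$-mixing implies Assumption 2 for the natural filtration.

The assumption fails for the autoregression $X_t=X_{t-1}/2+\varepsilon_t$ with fair Bernoulli innovations (Andrews, 1984). Its conditional laws are discrete, while $\pi$ is continuous.

It can also fail under geometric strong mixing, by a standard type of example (see Bradley, 2005). Encode countably many independent unit-variance Gaussian AR(1) chains $G_t^{(i)}$, each with coefficient $1/2$, in one real variable $X_t$. The maximal correlation at lag $\ell$ is $2^{-\ell}$. Given the past, the limit of $J^{-1}\sum_{i\le J}G^{(i)}_{-\ell}G_0^{(i)}$ is $2^{-\ell}$ under $P_{0,\ell}$ and zero under $\pi$. With $v\equiv1$, this gives $s_\ell=1$ for every $\ell$.

### A.2 Assumption 5

*Compact sets.* Suppose that $P_{0,\ell}$ has a Lebesgue density $q$ that is positive and continuous on a compact set $\mathcal K\supset\mathcal X$, with $E\sup_{\mathcal K}q<\infty$. Then $Eq$ is positive and continuous on $\mathcal K$. So $k_\ell=q/Eq$ is continuous there and has integrable supremum.

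Partition $\mathcal X$ into sets of small diameter, and let $l_i$ and $u_i$ be the infimum and supremum of $k_\ell$ on $C_i$. By dominated convergence, $\max_iE(u_i-l_i)$ tends to zero with the diameter.

An example is a stationary ergodic solution of
$$y_t=m(y_{t-1},\dots,y_{t-p})+\sigma_t\varepsilon_t,$$
where $m$ is continuous and $\sigma_t$ is any ergodic volatility process bounded away from zero and infinity. Each $\varepsilon_t$ is standard normal and independent of the past and of the volatility path. Include that path in $\mathcal F_t$ and take $\ell=p+1$. Then $q$ is a product of $p$ normal densities, and is bounded, positive and continuous.

*The whole space.* In Section 4.1, let $\log g$ be Lipschitz and $|S_t|\le c$. Include the whole path $S$ in $\mathcal F_t$ and take $\ell=1$. Then $k_1(x)=\phi_x(S_0)$, where $\phi_x(s)=g(x-s)/Eg(x-S_0)$.

The functions $\phi_x$ are uniformly bounded and uniformly Lipschitz on $[-c,c]$. They therefore have a finite uniform $\epsilon/2$-net $\{\phi_{x_i}\}$. Assign $x$ to the first net element within $\epsilon/2$ of $\phi_x$, and take $l_i,u_i=\phi_{x_i}(S_0)\mp\epsilon/2$.

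## Appendix B. Proof of Theoretical Results

### B.1 Supporting Lemmas

We use two classical results.

- **Ergodic theorem in Banach spaces** (Mourier, 1953). If $D_t$ is a stationary ergodic sequence in a separable Banach space with $E\|D_0\|<\infty$, then $E\|n^{-1}\sum_{t=1}^nD_t-ED_0\|\to0$.
- **Hypercontractivity** (Nelson, 1973). Under a standard Gaussian measure, let $h^{(k)}$ be the component of degree $k$ in the Hermite expansion of $h$. Then $\sum_k\theta^k\|h^{(k)}\|_2^2\le\|h\|_{1+\theta}^2$ for $0<\theta\le1$.

**Lemma 1.** *Let Assumption 2 hold and $\log(2|\Lambda|)=o(n)$. Let $W_t=W_0\circ T^t$ be adapted and integrable, with $W_0=0$ when $X_0\notin\mathcal X$. Put $\mu(A)=E\{W_01_A(X_0)\}$. For any $\mathcal F_0\otimes\mathcal B$-measurable functions $|\phi_\lambda|\le1$, which may depend on $n$,*
$$E\max_\lambda\Big|\frac1n\sum_{t=1}^nW_t\phi_\lambda(X_t)-\mu\phi_\lambda\Big|\to0 .$$

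*Proof.* Put $W_0'=W_01\{|W_0|\le K,\ X_0\notin N_\ell\}$ and $W'_t=W_0'\circ T^t$. Then
$$E|W_0-W_0'|\le E\big[|W_0|1\{|W_0|>K\}\big]+Ks_\ell .$$
Given $\epsilon>0$, choose $K$ and then $\ell$ so that this is at most $\epsilon$. Replacing $W$ by $W'$, both in the sum and in $\mu$, changes the expected maximum by at most $2\epsilon$.

Using regular conditional laws, define the random signed measure $A\mapsto E\{W_0'1_A(X_0)\mid\mathcal F_{-\ell}\}$. Its variation is at most $Kk_\ell\,d\pi$. It therefore has a density $D_0$ in the separable space $L^1(\pi)$, with $\|D_0\|_1\le K$. The mean $ED_0$ is the density of $A\mapsto E\{W_0'1_A(X_0)\}$. Put $D_t=D_0\circ T^t$.

For $t\ge\ell$, the function $\phi_\lambda$ is known at time $t-\ell$. Hence the variables $W_t'\phi_\lambda(X_t)-\pi(D_t\phi_\lambda)$ are martingale differences along each residue class modulo $\ell$. They are bounded by $2K$.

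Apply the Azuma–Hoeffding bound for the expected maximum over $\Lambda$ to each class, and bound the terms with $t<\ell$ directly. The expectation in the lemma is at most
$$2\epsilon+\frac{2K\ell}n+2K\ell\sqrt{\frac{2\log(2|\Lambda|)}n}+E\Big\|\frac1n\sum_{t=1}^nD_t-ED_0\Big\|_1 .$$
The last three terms tend to zero, and $\epsilon$ is arbitrary. ∎

For the setting of Section 4.2, let $\Sigma=\operatorname{cov}(X_0)$, which is invertible because $\psi_0\ne0$. Define
$$\mu_t=\Sigma^{-1/2}E(X_t\mid\mathcal F_{t-\ell}),\qquad C_j=E(\mu_j\mu_0^\top),\qquad \tau(\ell)=E\|\mu_0\|^2 .$$
We write $\|\cdot\|_*$ for the trace norm.

**Lemma 2.** *Suppose that $\tau(\ell)\le1/32$ and $\nu=n/\ell\ge e$. If $\|C_j\|_*\le\gamma$ for all but $J$ indices $j\in\{0,\dots,n-1\}$, then*
$$E\Delta_{n,\ell}\le e\sum_{k\ge1}(\gamma\log\nu)^{k/2}+(2J/n)^{1/2}\nu^{1/8}.$$

*Proof.* Change coordinates by $\Sigma^{-1/2}$. Then $\pi=N(0,I)$ and $P_{t,\ell}=N(\mu_t,I-C_0)$. Since $0\prec I-C_0\preceq I$, the latter has a density in $L^2(\pi)$.

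Let $H_\alpha$ be the orthonormal Hermite polynomials, defined by
$$\exp(u^\top x-\|u\|^2/2)=\sum_\alpha H_\alpha(x)u^\alpha/\sqrt{\alpha!}.$$
Integrating the left side against $P_{t,\ell}$ gives $\exp(u^\top\mu_t-u^\top C_0u/2)$. The expected product of two such expressions, at $(s,u)$ and $(t,u')$, is $\exp(u^\top C_{s-t}u')$.

Write $u^{\otimes k}=\sum_{|\alpha|=k}\sqrt{k!/\alpha!}\,u^\alpha A_\alpha$, where the $A_\alpha$ are orthonormal symmetric tensors. Comparing coefficients gives
$$E\{(P_{s,\ell}H_\alpha)(P_{t,\ell}H_\alpha)\}=\langle A_\alpha,C_{s-t}^{\otimes k}A_\alpha\rangle,\qquad|\alpha|=k .$$
The sum over $|\alpha|=k$ is at most $\|C_{s-t}^{\otimes k}\|_*=\|C_{s-t}\|_*^k$ in absolute value. Also $\|C_j\|_*\le E(\|\mu_j\|\|\mu_0\|)\le1/32$ for every $j$. Thus $c_k=\{\sum_{|\alpha|=k}(\bar PH_\alpha)^2\}^{1/2}$ satisfies
$$Ec_k\le(Ec_k^2)^{1/2}\le\gamma^{k/2}+(2J/n)^{1/2}32^{-k/2}.\tag{5}$$

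Let $0\le h\le1$ and $z=\pi h+1/\nu$. Since $z\ge1/\nu$, we have $\|h\|_{1+\theta}\le z^{1/(1+\theta)}\le z\nu^\theta$. Hypercontractivity gives $\|h^{(k)}\|_2\le z\nu^\theta\theta^{-k/2}$.

By Parseval's identity and the Cauchy–Schwarz inequality, $|\bar Ph-\pi h|\le\sum_{k\ge1}c_k\|h^{(k)}\|_2$. Taking $\theta=1/\log\nu$ or $\theta=1/8$, we obtain
$$\Delta_{n,\ell}\le\sum_{k\ge1}c_k\min\{e(\log\nu)^{k/2},\ \nu^{1/8}8^{k/2}\}.$$
Take expectations. Use the first entry of the minimum for the first term of (5), and the second entry for the second term. Since $\sum_{k\ge1}(8/32)^{k/2}=1$, the result follows. ∎

### B.2 Proof of Theorem 1

*(i)* Put $U_t=Y_t-m(X_t)$. Then
$$\tilde L(\lambda)=V(\lambda)-\frac2n\sum_{t=1}^nv(X_t)(f_\lambda-m)(X_t)\,U_t.\tag{6}$$
Apply Lemma 1 with $W_t=1_{\mathcal X}(X_t)$ and $\phi_\lambda=h_\lambda/B^2$. This gives $\max_\lambda|V-R|=o_p(1)$.

Apply it again with $W_t=v(X_t)^{1/2}U_t$ and $\phi_\lambda=v^{1/2}(f_\lambda-m)/B$. Now $\mu=0$, because $E(U_0\mid X_0)=0$. Hence $\max_\lambda|\tilde L-R|=o_p(1)$, and so $R(\hat\lambda)-\xi_n=o_p(1)$.

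The candidates are also $\mathcal F_n$-measurable. By stationarity, Lemma 1 therefore gives $\max_\lambda|L_0-R|=o_p(1)$. If $1/\xi_n=O_p(1)$, both ratios in (2) tend to one.

*(ii)* Let $s=\inf_\ell s_\ell>0$ and $A(\omega)=\bigcup_{t\ge1}N_t(T^t\omega)$. This set is $\mathcal F_0\otimes\mathcal B$-measurable. It satisfies $\pi(A)=0$ and $\Pr(X_t\in A\cap\mathcal X)\ge s$ for all $t\ge1$.

Choose $\epsilon\in(0,1)$ with $\pi(0<v<\epsilon)\le s/2$, and put $a=\epsilon s/8$. Then $E\{v(X_t)1_A(X_t)\}\ge4a$.

On $\mathcal F_0\otimes\mathcal B$, let $M_n$ be the sum of $\Pr\otimes\,\pi$ and the average of the laws of $(\omega,X_t)$ over $1\le t\le n$. The sets that depend only on $x$ and finitely many past observations form a generating algebra. So for $n_1$ large enough there is a set $A_n$, determined by the training set, with $M_n(A\triangle A_n)\le1/n$. For a Markov chain, $A$ can be chosen to depend only on $Z_0$, and we take $A_n=A$.

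It follows that $E\pi(A_n)\le1/n$. Also, $Q_n=n^{-1}\sum_{t=1}^nv(X_t)1_{A_n}(X_t)$ lies in $[0,1]$ and has mean at least $4a-1/n$. Hence $\Pr(Q_n\ge2a)\ge2a-1/n$.

Put $c=\sqrt{a/(2K)}$ and define
$$f_\pm=m+c\pm1_{A_n},\qquad f_0=m+\sqrt a .$$
These satisfy Assumption 1 with $B=2$. Their risks are $R(\pm)=c^2\pi v+o_p(1)$ and $R(0)=2Kc^2\pi v$, where $\pi v>0$.

Birkhoff's theorem gives $n^{-1}\sum_tv(X_t)U_t\to0$. By (6),
$$\tilde L(0)\le a+o_p(1),\qquad \tfrac12\{\tilde L(+)+\tilde L(-)\}\ge Q_n-o_p(1).$$
With probability at least $2a-o(1)$, one of $f_\pm$ therefore has a larger validation loss than $f_0$. For some nonrandom sign, which may depend on $n$, this happens with probability at least $a-o(1)$. That predictor and $f_0$ are the required pair.

If $m$ is bounded, these predictors are bounded measurable functions of the training set and $x$. By Lusin's theorem and universal approximation, clipped ReLU networks in these variables approximate them in $M_n$-measure. A close enough approximation changes $R$ and $L_n$ by $o_p(1)$. Fixing the training set leaves a clipped ReLU network in $x$. ∎

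### B.3 Proof of Proposition 2

Put $x=\log(4|\Lambda|/\delta)$, so that $x>1$.

*Inputs.* Let $a_t=h_\lambda(X_t)/B^2$ and $q_t=P_{t,\ell}h_\lambda/B^2$. For $t\ge\ell$, we have $q_t=E(a_t\mid\mathcal F_{t-\ell})$. Since $e^{\theta a}\le1+\theta a+\theta^2a$ for $|\theta|\le1$ and $0\le a\le1$,
$$E\big[\exp\{\theta(a_t-q_t)-\theta^2q_t\}\mid\mathcal F_{t-\ell}\big]\le1 .$$
The product of these factors over one residue class modulo $\ell$ has mean at most one. Hölder's inequality across the classes gives
$$E\exp\Big[\frac1\ell\sum_{t=\ell}^n\{\theta(a_t-q_t)-\theta^2q_t\}\Big]\le1 .$$

Use Markov's inequality with $\theta=\pm\eta$, take a union bound, and add the terms with $t<\ell$. With probability at least $1-\delta/2$, for all $\lambda$,
$$|V(\lambda)-\bar Ph_\lambda|\le\eta\bar Ph_\lambda+\frac{\ell B^2}{n}\Big(\frac x\eta+1\Big).$$
If $\Delta_{n,\ell}\le\eta$, then also $|\bar Ph_\lambda-R(\lambda)|\le\eta\{R(\lambda)+\ell B^2/n\}$. Together these give
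$$|V(\lambda)-R(\lambda)|\le3\eta R(\lambda)+\frac{2\ell B^2x}{\eta n}.\tag{7}$$

*Responses.* Let $w_t=v(X_t)(f_\lambda-m)(X_t)$, so that $w_t^2\le h_\lambda(X_t)\le B^2$. For $\theta=\pm\eta/\sigma^2$ we have $|\theta w_t|\le1/\sigma$. By Assumption 3,
$$E\exp\Big(\theta\sum_tw_te_t-\frac{\theta^2\sigma^2}2\sum_tw_t^2\Big)\le1 .$$
Hence, with probability at least $1-\delta/2$, for all $\lambda$,
$$\Big|\frac2n\sum_tw_te_t\Big|\le\eta V(\lambda)+\frac{2\sigma^2x}{\eta n}.$$
Furthermore,
$$\Big|\frac2n\sum_tw_tb_t\Big|\le\eta V(\lambda)+\frac1{\eta n}\sum_tv(X_t)b_t^2,$$
and the last term is at most $\bar b^2/(\eta\delta)$ with probability at least $1-\delta$.

*Combining the bounds.* On the intersection of these events, (6) gives $|\tilde L-V|\le2\eta V+2\rho/\eta$. With (7) and $\eta\le1/12$, this yields $|\tilde L-R|\le6\eta R+5\rho/\eta$ for all $\lambda$. Therefore
$$(1-6\eta)R(\hat\lambda)\le(1+6\eta)\xi_n+10\rho/\eta,$$
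which implies (3).

Under the additional conditions, $\rho/\xi_n=o_p(1)$ for each fixed $\delta$. Since $\eta$ and $\delta$ are arbitrary, $R(\hat\lambda)/\xi_n=1+o_p(1)$. By stationarity, (7) also applies to the test set, with $n_0$ in place of $n$. It gives $\max_\lambda|L_0(\lambda)/R(\lambda)-1|=o_p(1)$, and (2) follows. ∎

### B.4 Proof of Theorem 2

Since $s_\ell=0$ and $EP_{0,\ell}=\pi$, we have $Ek_\ell(x)=1$ for $\pi$-almost all $x\in\mathcal X$. So for each cell with $\pi(C_i)>0$,
$$1-\epsilon\le El_i\le Eu_i\le1+\epsilon .$$
On $C_i$, the density $d\bar P/d\pi$ lies between the time averages of $l_i$ and $u_i$. Birkhoff's theorem for these finitely many variables gives, almost surely,
$$\limsup_n\Delta_{n,\ell}\le\limsup_n\ \operatorname*{ess\,sup}_{\mathcal X}\Big|\frac{d\bar P}{d\pi}-1\Big|\le\epsilon .$$
Hence $\Delta_{n,\ell}\to0$ almost surely, and Proposition 2 applies. ∎

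### B.5 Proof of Proposition 1

A measurable map turns the normal variable at time $s$ into independent uniform variables $U_s$ and $(U_{s,\lambda})_{\lambda\in\Lambda}$. Let $s(t)$ be the index with the largest $U_s$ in the window $X_t$.

Take one candidate equal to the constant $\sqrt\xi$. For the others, put $f_\lambda(X_t)=1\{U_{s(t),\lambda}\le2\xi\}$. The first candidate has risk $\xi$, and the others have risk $2\xi$.

We have $s(t+1)\ne s(t)$ only if the largest of $p+1$ consecutive values of $U_s$ is at one of the two ends. This has probability $2/(p+1)$. The number of distinct indices among $s(1),\dots,s(n)$ thus has mean at most $3n/p$. With probability at least $1/2$, it is at most $6n/p$.

Condition on such a sequence $(U_s)$. Each nonconstant candidate has zero validation loss with probability at least $(1-2\xi)^{6n/p}\ge e^{-24n\xi/p}$, independently of the others. At least one does so with probability at least $1-e^{-1}$. In that case the constant candidate is not selected. Finally, $(1-e^{-1})/2>0.3$. ∎

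### B.6 Proof of Theorem 3

*(i)* The product of an ergodic process and an i.i.d. process is ergodic. Assumption 3 holds with $b_t=0$, and Appendix A.2 verifies Assumption 5. Apply Theorem 2.

*(ii)* The concave function $\log g$ has unbounded slope. After a reflection, we may assume that its slope tends to $-\infty$ at $+\infty$. Then $Q(x)=\Pr(\varepsilon_0>x)$ satisfies $Q(x-h)/Q(x)\to\infty$ as $x\to\infty$, for every $h>0$.

Let $S_0$ take the value $1-1/j$ with probability $2^{-j}$, for $j\ge1$. This fixes $\pi$. Since $\pi((x,\infty))\ge2^{-j-1}Q(x-1+1/(j+1))$, we can choose $x_j$ such that
$$\alpha_j:=\pi((x_j,\infty))\ge j^2Q(x_j-1+1/j).$$
Next choose increasing integers $n_j$ with $\zeta_{n_j}\le\alpha_j/j$ and $n_j\alpha_j/j\to\infty$.

Let $S$ be the following Markov chain. From the $i$th state, with probability $1/n_i$, draw a new state from the law proportional to $(2^{-j}/n_j)_{j\ge1}$. Otherwise stay in place. This chain is reversible for the prescribed marginal, irreducible and aperiodic. Its stationary version is therefore $\beta$-mixing.

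The states with index above $j$ have total probability $2^{-j}$. The probability of entering this set at a given step equals the probability of leaving it, which is at most $2^{-j}/n_j$. So with probability at least $1-2^{1-j}$, we have $S_t\le1-1/j$ for all $1\le t\le n_j$.

For $n=n_j$, take $f_1=m+1_{(x_j,\infty)}$ and $f_2=m+\sqrt{\alpha_j/j}$. For other $n$, take $f_1=f_2=m+1$. At $n=n_j$ we have $R(1)=j\xi_n$ and $V(2)=R(2)=\xi_n$.

On the event above, $V(1)$ is at most $n^{-1}\sum_t1\{\varepsilon_t>x_j-1+1/j\}$, whose mean is at most $\xi_n/j$. Thus $V(1)=o_p(\xi_n)$. Given the inputs, the last term in (6) is centered normal with variance $O(V(\lambda)/n)$. It is $o_p(\xi_n)$ for both candidates, because $n\xi_n\to\infty$.

Hence $\hat\lambda=1$ with probability tending to one, and then $R(\hat\lambda)/\xi_n=j$. ∎

### B.7 Proof of Theorem 4

Put $\varphi_a=(\psi_{a-1},\dots,\psi_{a-p})^\top$, with $\psi_j=0$ for $j<0$, and let $\chi_a=\Sigma^{-1/2}\varphi_a$. Since $X_t=\sum_{a\ge1}\varphi_a\varepsilon_{t-a}$,
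$$\tau(\ell)=\sum_{a\ge\ell}\|\chi_a\|^2,\qquad C_j=\sum_{a\ge\ell}\chi_{a+j}\chi_a^\top\quad(j\ge0).$$
For (i) and (ii), it suffices by Proposition 2 to show that $E\Delta_{n,\ell}\to0$ for some $\ell=O(p)$. The same argument applies with $n_0$ in place of $n$.

*(i)* Fix $\ell$ with $\tau(\ell)\le1/32$. We have
$$C_j=\Sigma^{-1/2}\operatorname{cov}(X_j,X_0)\Sigma^{-1/2}-\sum_{1\le a<\ell}\chi_{a+j}\chi_a^\top .$$
The trace norm of the first term is $o(1/\log n)$, uniformly in $j\ge\sqrt n$. The trace norms of the second term are square summable in $j$, so they exceed $(\log n)^{-2}$ for only $O(\log^4n)$ indices. Lemma 2 applies with $\gamma=o(1/\log n)$ and $J=O(\sqrt n)$, and gives $E\Delta_{n,\ell}\to0$.

*(ii)* Let $z$ be a finitely supported sequence on $\mathbb Z$ that agrees with $\varphi_a$ on $\{1,\dots,p\}$. Let $\hat z$ be its Fourier transform and $\nabla z$ its sequence of differences. Put $F(\omega)=|\sum_j\psi_je^{ij\omega}|^2$.

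For $u\in\mathbb R^p$, we have $u^\top\Sigma u=(2\pi)^{-1}\int|\hat u|^2F$. Parseval's identity and the Cauchy–Schwarz inequality give
$$(u^\top\varphi_a)^2\le u^\top\Sigma u\cdot\frac1{2\pi}\int\frac{|\hat z|^2}{F}.$$
Taking the supremum over $u$, and then using (4) and Hölder's inequality,
$$\|\chi_a\|^2\le\frac1{2\pi c}\int|\hat z|^2|1-e^{i\omega}|^{2d}\,d\omega\le c^{-1}\|z\|^{2-2d}\|\nabla z\|^{2d}.$$

For $a\ge2p$, the entries of $\varphi_a$ are $O(a^{d-1})$, and their differences are $O(a^{d-1}/p)$. Form $z$ by extending $\varphi_a$ linearly to zero over $p$ steps on each side. Then $\|z\|^2=O(pa^{2d-2})$ and $\|\nabla z\|^2=O(a^{2d-2}/p)$. Hence $\|\chi_a\|^2=O(p^{1-2d}a^{2d-2})$, and
$$\tau(\ell)=O\{(p/\ell)^{1-2d}\}\qquad\text{for }\ell\ge2p,$$
with constants independent of $p$.

Take $\ell=Kp$, with a constant integer $K\ge2$ large enough that $\tau(\ell)\le1/32$. Assumption 4 and $\xi_n\le B^2$ imply $\nu=n/\ell\to\infty$. For $j\ge\ell\sqrt\nu$,
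$$\|C_j\|_*\le\{\tau(\ell+j)\tau(\ell)\}^{1/2}=O(\nu^{-(1-2d)/4}).$$
Lemma 2 applies with this value of $\gamma$ and with $J/n=O(\nu^{-1/2})$. It gives $E\Delta_{n,\ell}\to0$.

*(iii)* Since $r$ decreases to zero, it is nonnegative. Pass to a subsequence on which $r(n)\log n\ge c$ for some $c>0$. The first coordinates of the validation inputs are $G_0,\dots,G_{n-1}$. Let $W$ be their sum, scaled to have variance one. Put $\vartheta_t=E(G_tW)$ and $\Gamma_n=\sum_{j=0}^{n-1}r(j)$.

By monotonicity, $\Gamma_n\le\sum_{s=0}^{n-1}r(|t-s|)\le2\Gamma_n$ for $0\le t<n$. Therefore
$$\vartheta_t\ge\sqrt{\frac{\Gamma_n}{2n}}\ge\sqrt{\frac c{2\log n}}=:\vartheta .$$
The law of $(G_t+\vartheta_t)_{0\le t<n}$ has density $e^{W-1/2}$ with respect to the law of $(G_t)_{0\le t<n}$. This density has second moment $e$. By the Cauchy–Schwarz inequality, events of vanishing probability still have vanishing probability after the shift.

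Let $\bar\Phi$ be the standard normal tail and let $F_n(x)=n^{-1}\sum_{t=0}^{n-1}1\{G_t>x\}$. Define $x_n$ by $\bar\Phi(x_n)=n^{-\kappa}$. Then $x_n\sim\sqrt{2\kappa\log n}$, and
$$\bar\Phi(x_n-\vartheta)/\bar\Phi(x_n)\to e^{\sqrt{c\kappa}}>1 .$$

Suppose that $F_n(x)/\bar\Phi(x)\to1$ in probability both for $x=x_n$ and for $x=x_n-\vartheta$. The first convergence then also holds for the shifted sample. But the shifted frequency above $x_n$ is at least $F_n(x_n-\vartheta)$. This contradicts the second convergence and the last display.

Hence one of the two thresholds, call it $x_n'$, has the following property. Put $\alpha_n=\bar\Phi(x_n')\asymp n^{-\kappa}$. For some $\epsilon\in(0,1/2)$, along a further subsequence, either
$$\Pr\{F_n(x_n')>(1+2\epsilon)\alpha_n\}\ge\epsilon\qquad\text{or}\qquad\Pr\{F_n(x_n')<(1-2\epsilon)\alpha_n\}\ge\epsilon .$$

Take $f_1(X_t)=m(X_t)+1\{G_{t-1}>x_n'\}$ and $f_2=m+\sqrt{(1\pm\epsilon)\alpha_n}$, with the upper sign in the first case. Then
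$$R(1)=\alpha_n,\qquad V(1)=F_n(x_n'),\qquad R(2)=V(2)=(1\pm\epsilon)\alpha_n .$$
The last term in (6) is a martingale average with variance $O(\alpha_n/n)$, so it is $o_p(\alpha_n)$. With probability at least $\epsilon-o(1)$, the candidate with the larger risk is selected, and then $R(\hat\lambda)/\xi_n\ge1+\epsilon$. ∎
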